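\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\BR}{\mathrm{BR}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Smoothing Thresholds for Smooth Fictitious Play\\ in Gaussian $N\times 2$ Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Swenson and Poor proved that in almost every $N$-player, two-action potential game, smooth fictitious play almost surely ends near a pure Nash equilibrium once the logit smoothing parameter $\lambda$ is small enough. We determine how small, for independent standard Gaussian payoffs and $N\to\infty$. If $\lambda=t\,2^{-N}\sqrt{\log N}$, the probability that the game has this property tends to $e^{-t/2}$. If one player is allowed to keep mixing, the threshold rises to order $\sqrt N\,2^{-N/2}$. The exponent $1/2$ cannot be improved even for typical runs. If $\lambda\ge 2^{-N/2}\exp(C\sqrt{N\log N})$, then with high probability play started from a fixed pure profile converges to a point where every player mixes almost uniformly.
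\end{abstract}

\section{Introduction}
In a potential game \cite{MS}, the incentives of all players are described by one function, whose local maxima are the pure Nash equilibria (NE). A learning rule that is used to coordinate many agents is expected to find one of these maxima. A standard rule is smooth fictitious play (smooth FP) \cite{FK,FL}. In each round, every player draws an action from the logit response, with smoothing parameter $\lambda>0$, to the empirical frequencies of the other players.

Hofbauer and Sandholm \cite{HS} proved that in potential games this process approaches the fixed points of the logit response. Swenson and Poor \cite{SP} combined their theorem with the genericity of regular potential games \cite{SMK}. They concluded that in almost every $N\times2$ ($N$-player, two-action) potential game the limit is almost surely close to a pure NE, provided that $\lambda$ is small enough. The game is fixed before $\lambda$ is chosen, and the argument gives no admissible value of $\lambda$. For systems with many agents one would like a version in which a constant $\lambda$, or an inverse polynomial in $N$, works for most games.

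We show that no such version holds, and we locate the thresholds. To give meaning to ``most games,'' we let the $2^N$ values of the potential be independent standard Gaussians. The direction of the payoff vector is then uniformly distributed, and a typical unilateral deviation changes the payoff by an amount of order one. Our main results, Theorems \ref{thm:pure} and \ref{thm:half}, state the following as $N\to\infty$. Here $C$ is an absolute constant.
\begin{itemize}
\item The conclusion of \cite{SP} has an exact limit law. For $\lambda=t\,2^{-N}\sqrt{\log N}$, it holds on a set of games whose probability tends to $e^{-t/2}$.
\item Exempting a single player halves the exponent. For $\lambda\le\frac1{16}\sqrt N2^{-N/2}$, in most games, almost every run has a limit in which all players but at most one are nearly pure. Exempting more players gains only a constant factor. For $\lambda\ge C\sqrt N2^{-N/2}$, in most games, there is a positive probability that all $N$ players keep mixing.
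\item Slightly above this second threshold, failure is the typical outcome. For $\lambda\ge2^{-N/2}\exp(C\sqrt{N\log N})$, most runs from a fixed pure profile, in most games, converge to almost uniform play.
\end{itemize}

The last statement is not a consequence of uniqueness of the fixed point. For example, at $\lambda=2^{-0.49N}$ there are at least $(1-o(1))2^N/N$ stable fixed points next to pure NE (Remark \ref{rem:many}). Moreover, the process starts at a vertex of the strategy cube, where payoff differences are exponentially larger than $\lambda$. Nevertheless it misses all of these fixed points.

Two ideas drive the proofs. First, the Hessian of the expected potential has zero diagonal, which is also what makes mixed equilibria unstable in \cite{SP}. This fact bounds the Jacobian determinant at every stable fixed point, so we can count stable points without counting saddles. Second, during the first $\Theta(\sqrt{N/\log N})$ rounds so many players move at once that the payoff gradient in each round is nearly independent of the earlier ones. By the end of this period, averaging has carried the process into a region where all incentives are of size $2^{-N/2+o(N)}$.

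Earlier work on logit fixed points at low noise keeps the game fixed \cite{SP,Ben14,CC}. At high noise, Wang \cite{Wang} gives a sharp contraction criterion for payoffs that are affine in the state. The closest work on random games is that of Galla and Farmer \cite{GF}, Sanders, Farmer and Galla \cite{SFG}, and Chan et al.\ \cite{Chan}. They study Q-learning in Gaussian games by a nonrigorous generating-functional method, with the number $K$ of actions tending to infinity. For $N$ players, this method predicts convergence to a unique fixed point above an exploration rate of order $\sqrt N K^{-(N-1)/2}$. Our second threshold has the order obtained by formally setting $K=2$, although the fixed point is far from unique on either side of it. Best-response dynamics in random games are studied in \cite{DG,ACSZ,AMP}. The lower bounds of \cite{PPSC,APPS} concern the time that learning takes in specially built potential games, whereas ours concern its limit in typical ones. We know of no earlier result on how the smoothing required in \cite{SP} depends on $N$.

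Sections \ref{sec:notation} and \ref{sec:sfp} fix notation and recall smooth FP. Section \ref{sec:random} describes the random game. Section \ref{sec:ND} studies its stable fixed points, and Section \ref{sec:runs} studies typical runs. The main results are assembled in Section \ref{sec:main}, and Section \ref{sec:conclusion} lists what remains open.

\section{Notation}\label{sec:notation}
Each of the $N$ players has action set $\{-1,1\}$. The logit response depends on a potential game only through its potential $u:\{-1,1\}^N\to\R$, so we take $u$ to be the common payoff. We describe a mixed strategy by its mean $x_i\in[-1,1]$, which is an affine change of the coordinates in \cite{SP}. The expected potential at $x\in\Delta:=[-1,1]^N$ is
\[
U(x):=\sum_{a\in\{-1,1\}^N}u(a)\prod_{i=1}^N\frac{1+a_ix_i}{2}.
\]
The derivative $\partial_iU(x)=\frac12\big(U(1,x_{-i})-U(-1,x_{-i})\big)$ does not depend on $x_i$. A profile $a$ is a pure NE exactly when $a_i\partial_iU(a)\ge0$ for every $i$.

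Under the logit response to $x$, player $i$ chooses $a_i$ with probability proportional to $\exp(U(a_i,x_{-i})/\lambda)$. The mean of this choice is
\[
\BR_i(x):=\tanh\big(\partial_iU(x)/\lambda\big).
\]
A fixed point of $\BR=(\BR_i)_{i=1}^N$ is called a \emph{Nash distribution}.

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. Logarithms are natural, and $\tanh$ and $\sgn$ act coordinatewise on vectors. The parameter $\lambda=\lambda_N$ is deterministic. Estimates are asserted for all sufficiently large $N$, and ``with high probability'' (w.h.p.) means with probability tending to $1$ as $N\to\infty$.

\section{Smooth FP}\label{sec:sfp}
\subsection{The Process}
Play begins with a pure profile $a(1)$ that is fixed before the game is drawn. Let $x(n):=\frac1n\sum_{m=1}^na(m)$. Given the game and the first $n$ rounds, the actions $a_i(n+1)$ are independent with means $\BR_i(x(n))$. We say that smooth FP converges to $x$ if $x(n)\to x$.

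\begin{definition}
Let $\varepsilon\in(0,1)$. A game is \emph{$(\lambda,\varepsilon)$-pure} if smooth FP with parameter $\lambda$ converges almost surely, and its limit is almost surely within $\varepsilon$ of a pure NE in the maximum norm.
\end{definition}

In these terms, \cite{SP} shows that for each $N$ and $\varepsilon$, almost every game is $(\lambda,\varepsilon)$-pure for all sufficiently small $\lambda$.

\subsection{Stable Nash Distributions}
Let $D(x):=\diag(1-x_1^2,\dots,1-x_N^2)$ and
\[
A(x):=D(x)^{1/2}\,\nabla^2U(x)\,D(x)^{1/2}.
\]
This matrix is symmetric with zero diagonal. At a Nash distribution $x$, the Jacobian of the vector field $\BR(x)-x$ equals $\lambda^{-1}D(x)\nabla^2U(x)-I$, which is similar to $\lambda^{-1}A(x)-I$. Hence $x$ is hyperbolic if and only if $\lambda I-A(x)$ is invertible. It is linearly stable (briefly, \emph{stable}) if and only if $A(x)\prec\lambda I$. We use the following known facts.

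\begin{theorem}[\cite{HS,BH,Ben99}]\label{thm:known}
Fix a potential game and $\lambda>0$.
\begin{itemize}
\item[(a)] If every Nash distribution is hyperbolic, then smooth FP converges almost surely to a stable Nash distribution.
\item[(b)] Each stable Nash distribution is the limit of smooth FP with positive probability.
\end{itemize}
\end{theorem}

Part (a) is from \cite[Theorem 6.1]{HS}. Part (b) is an instance of \cite[Theorem 7.3]{Ben99}; see also \cite{BH}. The attainability hypothesis of that theorem holds because every finite continuation of play has positive probability.

\section{Random Potential Games}\label{sec:random}
From now on the payoffs $u(a)$ are independent standard Gaussians, as in Derrida's random energy model \cite{Der}. The Walsh transform is orthogonal, so
\begin{equation}\label{eq:walsh}
U(x)=2^{-N/2}\sum_{S\subseteq\{1,\dots,N\}}g_S\prod_{i\in S}x_i=2^{-N/2}\Big\langle g,\bigotimes_{i=1}^N(1,x_i)\Big\rangle,
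\end{equation}
where $g$ is a standard Gaussian vector in $(\R^2)^{\otimes N}$.

We use a basis adapted to a given point $x\in\Delta$. Put $\theta_i=\arctan x_i$, $e_i=(\cos\theta_i,\sin\theta_i)$ and $e_i'=(-\sin\theta_i,\cos\theta_i)$. Let $v_S(x)$ be the tensor product whose $i$th factor is $e_i'$ for $i\in S$ and $e_i$ otherwise. Define
\[
Z_S(x):=\langle g,v_S(x)\rangle,\qquad \sigma(x):=\prod_{i=1}^N\sqrt{\frac{1+x_i^2}{2}}\ \ge\ 2^{-N/2}.
\]
We write $Z_0,Z_i,Z_{ij}$ for $S=\emptyset,\{i\},\{i,j\}$.

\begin{lemma}\label{lem:frame}
For fixed $x$, the variables $Z_S=Z_S(x)$ are independent standard Gaussians, and for $i\ne j$,
\begin{equation}\label{eq:frame}
\partial_iU(x)=\sigma(x)\frac{Z_i+x_iZ_0}{1+x_i^2},\qquad
\partial_i\partial_jU(x)=\sigma(x)\frac{Z_{ij}+x_iZ_j+x_jZ_i+x_ix_jZ_0}{(1+x_i^2)(1+x_j^2)}.
\end{equation}
If $x,x'\in\Delta$ and $|S|,|S'|\le1$, then
\begin{equation}\label{eq:decor}
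|\E Z_S(x)Z_{S'}(x')|\le3\exp(-\|x-x'\|^2/8).
\end{equation}
\end{lemma}
\begin{proof}
The vectors $v_S(x)$ are orthonormal. To get \eqref{eq:frame}, differentiate \eqref{eq:walsh} and use $(1,x_i)=\sqrt{1+x_i^2}\,e_i$ and $(0,1)=(e_i'+x_ie_i)/\sqrt{1+x_i^2}$.

The covariance in \eqref{eq:decor} is $\langle v_S(x),v_{S'}(x')\rangle$, a product of $N$ factors of modulus at most $1$. For $i\notin S\cup S'$ the factor is $\cos(\theta_i-\theta_i')$. Since $|x_i-x_i'|/2\le|\theta_i-\theta_i'|\le\pi/2$, this factor lies between $0$ and $\exp(-(x_i-x_i')^2/8)$. The remaining coordinates contribute at most $8$ to $\|x-x'\|^2$.
\end{proof}

The next lemma shows that $U$ is very flat around the center of $\Delta$. Its proof is the usual net argument for random tensors; see, e.g., \cite{TS}.

\begin{lemma}\label{lem:flat}
There is an absolute constant $C_0$ such that w.h.p.\ the game has the following property. Whenever $r\ge1$ and
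\[
\eta:=C_0\sqrt N\,2^{-N/2}e^{r^2}/\lambda\le1/2,
\]
the map $\BR$ is $\eta$-Lipschitz and satisfies $\|\BR(x)\|\le\eta$ on $\{x\in\Delta:\|x\|\le r\}$. In particular, this set contains exactly one Nash distribution $x^\circ$, which is stable and satisfies $\|x^\circ\|\le\eta$.
\end{lemma}
\begin{proof}
For $p\ge1$, the part of $2^{N/2}U$ of degree $p$ is $G_p(x,\dots,x)$, where
\[
G_p(y^1,\dots,y^p):=\frac1{p!}\sum_{i_1,\dots,i_p\text{ distinct}}g_{\{i_1,\dots,i_p\}}\,y^1_{i_1}\cdots y^p_{i_p}.
\]
For unit vectors $y^1,\dots,y^p$, this Gaussian has variance at most $1/p!$, by Cauchy--Schwarz. Take a $1/(2p)$-net of the unit sphere with at most $(5p)^N$ points. The norm $\|G_p\|$ of the multilinear form is at most twice the maximum of $|G_p|$ over $p$-tuples from the net. Therefore
\[
\P\big(\|G_p\|>8p\sqrt{N/p!}\big)\le2(5p)^{Np}e^{-8p^2N}\le2e^{-3p^2N}.
\]
W.h.p.\ none of these events occurs. In that case, for $\|x\|\le r$,
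\[
2^{N/2}\big(\|\nabla U(x)\|+\|\nabla^2U(x)\|\big)\le8\sqrt N\sum_{p\ge1}\frac{p^3r^p}{\sqrt{p!}}\le8\sqrt N\Big(\sum_{p\ge1}p^62^{-p}\Big)^{1/2}e^{r^2}.
\]
Since $|\tanh y|\le|y|$ and $0\le\tanh'\le1$, both $\BR(x)$ and its Jacobian have norm at most $\eta$. The last assertion follows from the contraction principle and the bound on the Jacobian.
\end{proof}

\section{Nash Distributions in Random Potential Games}\label{sec:ND}
\subsection{Counting Stable Nash Distributions}
Write $x=\tanh h$ with $h\in\R^N$. Then $x$ is a Nash distribution exactly when $\nabla U(x)=\lambda h$. Let $p_x$ be the density of the Gaussian vector $\nabla U(x)$.

Condition on $Z_0(x),Z_1(x),\dots,Z_N(x)$. By \eqref{eq:frame}, this fixes $\nabla U(x)$, while the entries $A_{ij}(x)$, $i<j$, are independent Gaussians with standard deviations
\[
\sigma(x)w_iw_j,\qquad\text{where } w_i:=\frac{\sqrt{1-x_i^2}}{1+x_i^2}.
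\]
Let $q(x)$ be the supremum, over all values of the conditioning variables, of the conditional probability that $A(x)\prec\lambda I$.

The following is a Kac--Rice bound. Formulas of this type have been used to count Nash equilibria \cite{McL} and critical points of spin glasses \cite{ABC}. Here the zero diagonal of $A$ disposes of the determinant.

\begin{lemma}\label{lem:KR}
For each $\lambda>0$, almost surely every Nash distribution is hyperbolic. For a Borel set $E\subseteq\R^N$, the expected number of stable Nash distributions $x=\tanh h$ with $h\in E$ is at most
\[
\int_E\lambda^Np_x(\lambda h)\,q(x)\,dh .
\]
\end{lemma}
\begin{proof}
Separate the linear terms in \eqref{eq:walsh} by writing $U(x)=U_0(x)+\gamma\cdot x$. The vector $\gamma$ is independent of $U_0$ and has a Gaussian density $\rho$, and $A$ depends only on $U_0$. Nash distributions correspond to solutions of $\Psi(h)=\gamma$, where $\Psi(h):=\lambda h-\nabla U_0(\tanh h)$. The Jacobian of $\Psi$ is similar to $\lambda I-A(x)$. By Sard's theorem, $\gamma$ is almost surely a regular value of $\Psi$. This proves the first claim.

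By the area formula, the expected number given $U_0$ is
\[
\int_E\ones_{\{A(x)\prec\lambda I\}}\det(\lambda I-A(x))\,\rho(\lambda h-\nabla U_0(x))\,dh .
\]
A positive definite $N\times N$ matrix with trace $N\lambda$ has determinant at most $\lambda^N$. For fixed $x$, the function
\[
y\mapsto\E\big[\ones_{\{A(x)\prec\lambda I\}}\,\rho(y-\nabla U_0(x))\big]
\]
is a continuous density of the measure $\P(A(x)\prec\lambda I,\ \nabla U(x)\in dy)$. It is therefore at most $q(x)p_x(y)$ for every $y$. Taking $y=\lambda h$ completes the proof.
\end{proof}

\begin{definition}
At $x=\tanh h$, player $i$ is \emph{free} if $|h_i|\le N^2$, and \emph{undecided} if $|x_i|\le1-2^{-N/4}$.
\end{definition}

Every undecided player is free. A player who is not free has $1-|x_i|\le2e^{-2N^2}$.

\begin{proposition}\label{prop:count}
Suppose that $\lambda\le\frac1{16}\sqrt N2^{-N/2}$.
\begin{itemize}
\item[(a)] The expected number of stable Nash distributions with at least two free players is $O(N^62^N\lambda^2)+o(1)$.
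\item[(b)] The expected number of stable Nash distributions with at least two undecided players is $o(1)$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: integrating out the players who are not free.}
Put $\kappa(x):=2N^3\lambda/\sigma(x)$. We claim that if exactly $k$ players are free at every point of $E$, then the integral in Lemma \ref{lem:KR} is at most
\begin{equation}\label{eq:cell}
3\cdot2^N\sup_{h\in E}\kappa(x)^kq(x).
\end{equation}
Fix the set $J$ of free players and the signs of the other coordinates. There are at most $N^k2^N$ choices. Fix also $h_J\in[-N^2,N^2]^k$. These data determine the point $\bar x$ obtained from $x$ by rounding the coordinates outside $J$ to $\pm1$.

By \eqref{eq:frame}, the covariance of $\nabla U(x)$ is
\[
\Sigma(x)=\sigma(x)^2\Lambda^{-1}(I+xx^T)\Lambda^{-1}\succeq\tfrac14\sigma(x)^2I,\qquad\Lambda:=\diag(1+x_i^2).
\]
Replacing $x$ by $\bar x$ changes $\log\sigma$ and each entry of $\Sigma/\sigma^2$ by $O(Ne^{-2N^2})$. Hence $\sigma(\bar x)/2\le\sigma(x)\le\sigma(\bar x)$ and
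\[
(1-1/N)\Sigma(\bar x)\preceq\Sigma(x)\preceq(1+1/N)\Sigma(\bar x).
\]
It follows that $p_x\le\big(\frac{N+1}{N-1}\big)^{N/2}\bar p\le3\bar p$, where $\bar p$ is the centered Gaussian density with covariance $(1+1/N)\Sigma(\bar x)$. The integral of $\lambda^{N-k}\bar p(\lambda h)$ over the coordinates outside $J$ is at most the value of a $k$-dimensional marginal density of $\bar p$. This value is at most $\sigma(\bar x)^{-k}\le\sigma(x)^{-k}$. Integrating over $h_J$ and summing over the choices gives \eqref{eq:cell}.

\emph{Step 2: points with $|x_i|\le1/2$ for at least $N/2$ players.}
Relabel the players so that these come first, and condition on $Z_0,\dots,Z_N$. For $j\le N/2-1$, let $P_j$ be the leading $j\times j$ block of $\lambda I-A(x)$, and let $c\in\R^j$ consist of the first $j$ entries of column $j+1$. If $P_{j+1}\succ0$, then $P_j\succ0$ and $c^TP_j^{-1}c<\lambda$. Since $\det P_j\le\lambda^j$, this confines $c$ to an ellipsoid of volume at most $(2\pi e/j)^{j/2}\lambda^j$. (This is the standard column-by-column bound on the volume of the set of correlation matrices.)

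Given $P_j$, the entries of $c$ are independent Gaussians with standard deviations at least $\frac{12}{25}\sigma(x)$. So the conditional probability that $P_{j+1}\succ0$ is at most
\[
\Big(\frac{4\lambda}{\sigma(x)\sqrt j}\Big)^j,
\]
which is at most $2^{-j}$ when $j\ge N/4$. Multiplying over $N/4\le j\le N/2-1$ gives $q(x)\le2^{-N^2/20}$. Since $\kappa(x)\le N^4$, the bound \eqref{eq:cell} for these points, summed over $k\le N$, is $o(1)$.

\emph{Step 3: the remaining points.}
Now $\sigma(x)\ge2^{-N/2}(5/4)^{N/4}$, so $\kappa(x)\le N^4(4/5)^{N/4}\le2^{-N/15}$. Using $q\le1$, the values $k\ge16$ contribute at most $3N2^{-N/15}$ in total.

If $k\le15$, then $\sigma(x)\ge\sigma(\bar x)/2\ge2^{-9}$, so $\kappa(x)=O(N^3\lambda)$. The values $3\le k\le15$ contribute $O(N^92^N\lambda^3)=o(1)$, and $k=2$ contributes $O(N^62^N\lambda^2)$. This proves (a).

For (b), only the case of exactly two free players $i,j$, both undecided, remains. Then $w_i,w_j\ge2^{-N/8}/2$. Stability forces $|A_{ij}(x)|<\lambda$, so
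\[
q(x)\le\frac{\lambda}{\sigma(x)w_iw_j}=O(2^{N/4}\lambda).
\]
The contribution is thus $O(N^62^{5N/4}\lambda^3)=o(1)$.
\end{proof}

\subsection{Near Ties}
A single player can keep mixing if her two payoffs along an edge of $\Delta$ differ by $O(\lambda)$ and no other player wishes to deviate. Such edges determine the threshold for the conclusion of \cite{SP}.

\begin{proposition}\label{prop:ties}
Fix $\varepsilon\in(0,1)$. Suppose that $\lambda\le2^{-N/3}$ and that $t_N:=2^N\lambda/\sqrt{\log N}\to t\in[0,\infty]$. Then the probability that every stable Nash distribution is within $\varepsilon$ of a pure NE in the maximum norm tends to $e^{-t/2}$.
\end{proposition}
\begin{proof}
Constants in this proof may depend on $\varepsilon$. An edge $e=(i,a_{-i})$ of $\Delta$ is specified by a player and pure actions of the others, so there are $N2^{N-1}$ edges. Along $e$ we have $U(z,a_{-i})=c_e+zd_e$. For $j\ne i$, let $e(j)$ be the parallel edge obtained by reversing $a_j$. These $N$ edges are disjoint, so the $2N$ variables $c_e,d_e,c_{e(j)},d_{e(j)}$ are independent centered Gaussians of variance $1/2$. The incentive of player $j$ to keep her action is
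\begin{equation}\label{eq:margin}
\delta_{e,j}(z):=a_j\partial_jU(z,a_{-i})=\tfrac12\big(c_e+zd_e-c_{e(j)}-zd_{e(j)}\big).
\end{equation}
Define
\[
h_e:=d_e/\lambda,\qquad z_e:=\tanh h_e,\qquad\mu_e:=\min_{j\ne i}\delta_{e,j}(z_e).
\]
Let $h_0$ be given by $\tanh h_0=(1-\varepsilon)/2$. Call $e$ a \emph{trap} if $|h_e|\le h_0$ and $\mu_e>N^2\lambda$, and let $X$ be the number of traps.

\emph{Step 1: $\P(X=0)\to e^{-t/2}$.}
Let $|h|\le2N^2$, $z=\tanh h$ and $0\le b\le N^2\lambda$. By \eqref{eq:margin}, with $\xi$ a standard Gaussian,
\[
\P(\mu_e>b\mid h_e=h)=\E\,\Phi\Big(\frac{\xi+\sqrt2(z\lambda h-2b)}{\sqrt{1+z^2}}\Big)^{N-1}
=\E\,\Phi\Big(\frac{\xi}{\sqrt{1+z^2}}\Big)^{N-1}+O(N^3\lambda).
\]
The maximum $M$ of $N$ independent standard Gaussians has density $N\Phi^{N-1}\varphi$. A change of variables therefore shows that the last expectation equals $f(z)/N$, where
\[
f(z):=\sqrt{1+z^2}\;\E\, e^{-z^2M^2/2}.
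\]
Thus, for a Borel set $H\subseteq[-2N^2,2N^2]$, the expected number of edges with $h_e\in H$ and $\mu_e>b$ is
\begin{equation}\label{eq:edges}
\frac{2^{N-1}\lambda}{\sqrt\pi}\int_He^{-\lambda^2h^2}\big(f(\tanh h)+O(N^4\lambda)\big)\,dh .
\end{equation}
Since $\P(M\le\sqrt{\log N})\le\exp(-N^{1/3})$, we have
\begin{equation}\label{eq:fbound}
f(z)\le2N^{-z^2/2}\qquad(|z|\le1).
\end{equation}
Also $M/\sqrt{2\log N}\to1$ in probability, so $f(\tanh(v/\sqrt{\log N}))\to e^{-v^2}$ for each $v$. By \eqref{eq:fbound} and dominated convergence,
\[
\int_{-h_0}^{h_0}f(\tanh h)\,dh=(1+o(1))\sqrt{\pi/\log N}.
\]
Hence $\E X=(1+o(1))\,t_N/2$.

We now apply the Poisson approximation of \cite[Theorem 1]{AGG}. It states that if $X=\sum_eX_e$, and each indicator $X_e$ is independent of the family of indicators outside a set $B_e\ni e$, then
\[
|\P(X=0)-e^{-\E X}|\le\frac1{\E X}\sum_e\Big(\sum_{e'\in B_e}\E X_e\,\E X_{e'}+\sum_{e'\in B_e\setminus\{e\}}\E X_eX_{e'}\Big).
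\]
Whether $e$ is a trap depends only on the payoffs within Hamming distance one of its endpoints, so we may take $|B_e|=O(N^3)$. For $e'\ne e$, the correlation of $d_e$ and $d_{e'}$ is $0$ or $\pm1/2$, so each summand is $O(\lambda^2)$. The right side is $O(N^42^N\lambda^2/\E X)=O(N^5\lambda)=o(1)$, as required.

In the next two steps we assume that $\max_a|u(a)|\le N$, which holds w.h.p. Then $|\partial_i\partial_jU|\le N$ on $\Delta$.

\emph{Step 2: if $t>0$, a trap yields a stable Nash distribution at distance more than $\varepsilon$ from every vertex.}
Here $\lambda\ge2^{-N}$. Given a trap $e=(i,a_{-i})$, consider the box of points $x\in\Delta$ with
\[
|x_i-z_e|\le e^{-N^2/2},\qquad|x_j-a_j|\le2e^{-N^2}\quad(j\ne i).
\]
On this box $a_j\partial_jU(x)\ge N^2\lambda/2$ for $j\ne i$, so $|\BR_j(x)-a_j|\le2e^{-N^2}$. Since $\partial_iU$ does not depend on $x_i$, we also have
\[
|\BR_i(x)-z_e|\le2N^2e^{-N^2}/\lambda\le e^{-N^2/2}.
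\]
By Brouwer's theorem, the box contains a Nash distribution $x$. Each off-diagonal entry of $A(x)$ contains a factor $\sqrt{1-x_j^2}$ with $j\ne i$. Hence $\|A(x)\|\le2N^2e^{-N^2/2}<\lambda$, and $x$ is stable. Finally, $|x_i|<1-\varepsilon$.

\emph{Step 3: if $t<\infty$, then w.h.p.\ either $X>0$ or every stable Nash distribution is within $\varepsilon$ of a pure NE.}
Here $2^N\lambda=O(\sqrt{\log N})$. We first check that the following hold w.h.p.
\begin{itemize}
\item[(E1)] No stable Nash distribution has two or more free players.
\item[(E2)] $|d_e|\ge4^{-N}$ for every edge $e$.
\item[(E3)] If an edge $e=(i,a_{-i})$ with $|h_e|\le2N^2$ and $\mu_e>0$ is not a trap, then $|h_e|>2\log N$ and the endpoint $(\sgn h_e,a_{-i})$ is a pure NE.
\end{itemize}
Proposition \ref{prop:count}(a) gives (E1), and a union bound gives (E2). An edge can violate (E3) in three ways.
\begin{itemize}
\item It has $|h_e|\le h_0$ and $0<\mu_e\le N^2\lambda$. By \eqref{eq:edges}, the expected number of such edges is $O(N^42^N\lambda^2)=o(1)$.
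\item It has $h_0<|h_e|\le2\log N$ and $\mu_e>0$. By \eqref{eq:edges} and \eqref{eq:fbound}, the expected number is $O(2^N\lambda N^{-(1-\varepsilon)^2/8}\log N)=o(1)$.
\item It has $2\log N<|h_e|\le2N^2$ and $\mu_e>0$, but the endpoint is not an NE. Player $i$ is best responding at that endpoint, so some $\delta_{e,j}$ changes sign between $z_e$ and $\sgn h_e$. Given the other variables in \eqref{eq:margin}, this confines $c_{e(j)}$ to an interval of length $(1-|z_e|)|d_e-d_{e(j)}|$. Given $h_e$, the probability that this happens for some $j$ is therefore $O(Ne^{-2|h_e|})$. The expected number of such edges is $O\big(N^22^N\lambda\int_{2\log N}^\infty e^{-2h}dh\big)=o(1)$.
\end{itemize}

Assume (E1)--(E3) and $X=0$. Let $x=\tanh h$ be a stable Nash distribution.

If no player is free, put $a=\sgn x$. By (E2), for every $i$,
\[
|\partial_iU(x)-\partial_iU(a)|\le2N^2e^{-2N^2}<|\partial_iU(a)|.
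\]
So $\partial_iU(a)$ has the sign of $\partial_iU(x)=\lambda h_i$, which is $a_i$. Thus $a$ is a pure NE, and it is within $2e^{-2N^2}$ of $x$.

Otherwise, by (E1), exactly one player $i$ is free. Put $a_{-i}=\sgn x_{-i}$ and $e=(i,a_{-i})$. Then $|d_e-\lambda h_i|\le2N^2e^{-2N^2}$. Together with (E2) and $|h_i|\le N^2$, this forces $\lambda\ge5^{-N}$. Consequently $|h_e-h_i|\le e^{-N^2}$, so $|h_e|\le2N^2$, and $x$ is within $2e^{-N^2}$ of $(z_e,a_{-i})$ in the $\ell^1$ norm. For $j\ne i$ we have $a_j\partial_jU(x)>N^2\lambda$, and hence $\mu_e\ge N^2\lambda-2Ne^{-N^2}>0$. Since $e$ is not a trap, (E3) shows that $x$ is within $O(N^{-4})$ of a pure NE.

Steps 1 and 2 bound the upper limit of the probability in the statement by $e^{-t/2}$, a bound that is trivial when $t=0$. Steps 1 and 3 give the matching lower bound, which is trivial when $t=\infty$.
\end{proof}

\section{Typical Runs of Smooth FP}\label{sec:runs}
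In this section, probabilities refer to the game and the play together. Let
\[
T:=\Big\lfloor\sqrt{N/(640\log N)}\Big\rfloor .
\]

\subsection{The First $T$ Rounds}
Whatever the value of $\lambda$, after $T$ rounds the empirical frequencies are about as close to the center as they would be if the players tossed fair coins.

\begin{proposition}\label{prop:early}
For every sequence $\lambda=\lambda_N>0$, w.h.p.\ $\|x(T)\|^2\le2N/T$.
\end{proposition}
\begin{proof}
\emph{Step 1: comparison with a game that is redrawn in each round.}
Let $Y(n):=(Z_0(x(n)),\dots,Z_N(x(n)))$ and $Y:=(Y(n))_{n<T}$. The vector $Y$ has at most $N^2$ coordinates.

Fix a possible history $\alpha=(a(1),\dots,a(T))$. It determines the points $x(n)$. By \eqref{eq:frame}, the probability of $\alpha$ given the game is a function $F_\alpha$ of the values of $Z_0,\dots,Z_N$ at $x(1),\dots,x(T-1)$, namely a product of logit probabilities. Since these points are now fixed, the values form a centered Gaussian vector. Call its covariance $\Gamma_\alpha$, and write $\nu_\Gamma$ for the centered Gaussian law with covariance $\Gamma$. Then
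\[
\P(\text{history }\alpha,\ Y\in dy)=F_\alpha(y)\,\nu_{\Gamma_\alpha}(dy).
\]
Define $\Q$ by the same formula with $\nu_I$ in place of $\nu_{\Gamma_\alpha}$. This is the law of the process in which $Y(n)$ is a fresh standard Gaussian vector in each round, and the players respond to the gradient computed from it by \eqref{eq:frame}.

Call $\alpha$ \emph{separated} if $\|x(n)-x(m)\|^2\ge80\log N$ for all $m<n\le T$. In that case Lemma \ref{lem:frame} bounds every entry of $\Gamma_\alpha-I$ by $3N^{-10}$, so $\|\Gamma_\alpha-I\|\le3N^{-8}$. The ratio of the densities of $\nu_{\Gamma_\alpha}$ and $\nu_I$ is then $1+O(N^{-4})$, uniformly on $\|y\|\le N^2$. It therefore suffices to show that, with $\Q$-probability tending to $1$,
\[
\|Y\|\le N^2,\qquad\|x(T)\|^2\le2N/T,\qquad\text{and the history is separated.}
\]
The first of these follows from Markov's inequality. We work under $\Q$ for the rest of the proof.

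\emph{Step 2: the norm of $x(T)$.}
Let $\zeta_n$ be the coordinate $Z_0$ of $Y(n)$. Given the first $n$ action profiles and $\zeta_n$, the actions $a_i(n+1)$ are independent. Their means have the form $\psi_i=\E_\xi\tanh\big(\beta_i(\xi+x_i(n)\zeta_n)\big)$, where $\xi$ is a standard Gaussian and $\beta_i>0$ does not depend on $\zeta_n$. For $\beta>0$ and $b\ge0$,
\[
\E\tanh(\beta(\xi+b))=\int_0^\infty\tanh(\beta y)\big(\varphi(y-b)-\varphi(y+b)\big)\,dy\in[0,\,2\Phi(b)-1].
\]
As $\psi_i$ is odd in $\zeta_n$, we obtain
\begin{equation}\label{eq:psi}
|\psi_i|\le2\Phi(|x_i(n)\zeta_n|)-1\le|x_i(n)\zeta_n|.
\end{equation}
Oddness also shows that $a_i(n+1)$ has mean zero given the first $n$ profiles. So each coordinate of $W(n):=nx(n)$ is a simple random walk with a fixed first step. The coordinates are dependent, but Cauchy--Schwarz still gives
\[
\E\|W(n)\|^2=nN,\qquad\E\|W(n)\|^4\le N\sum_i\E W_i(n)^4\le3n^2N^2 .
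\]
The martingale $\|W(n)\|^2-nN$ has increments $2W(n)\cdot a(n+1)$. By conditional independence and \eqref{eq:psi}, for $n\le T$,
\[
\E\big(W(n)\cdot a(n+1)\big)^2\le\E\|W(n)\|^2+\E\big(W(n)\cdot\psi\big)^2\le nN+\frac{\E\|W(n)\|^4}{n^2}\le4N^2 .
\]
Hence $\|W(T)\|^2$ has variance at most $16TN^2$, and $\Q(\|W(T)\|^2>2TN)\le16/T\to0$.

\emph{Step 3: separation.}
Since $\Q(|\zeta_n|>\sqrt{\log N})\le N^{-1/2}$, w.h.p.\ $|\zeta_n|\le\sqrt{\log N}$ for all $n<T$. By Hoeffding's inequality, w.h.p.\ $|x_i(n)|\le N^{-0.01}$ for all $i$ and all $N^{0.1}<n<T$. When these bounds hold at time $n$, \eqref{eq:psi} shows that each value of $a_i(n+1)$ has conditional probability at least
\[
\pi_n:=\begin{cases}N^{-0.6},&n\le N^{0.1},\\ 1/4,&n>N^{0.1}.\end{cases}
\]
For $m\le n<T$, write
\[
x(n+1)-x(m)=\frac{a(n+1)-v}{n+1},\qquad v:=(n+1)x(m)-nx(n).
\]
The vector $v$ is determined by the first $n$ profiles. For each $i$, at least one value of $a_i(n+1)$ satisfies $|a_i(n+1)-v_i|\ge1$. By the Chernoff bound, at least $N\pi_n/2$ coordinates satisfy this inequality, except with conditional probability at most $e^{-N\pi_n/8}$. A union bound over the at most $T^2$ pairs shows that, w.h.p., for all $m\le n<T$,
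\[
\|x(n+1)-x(m)\|^2\ge\frac{N\pi_n}{2(n+1)^2}\ge\min\Big\{\frac{N^{0.2}}8,\frac N{8T^2}\Big\}\ge80\log N.\qedhere
\]
\end{proof}

\subsection{Convergence to Almost Uniform Play}
\begin{proposition}\label{prop:late}
There is an absolute constant $C_1$ such that, if $\lambda\ge2^{-N/2}\exp(C_1\sqrt{N\log N})$, then w.h.p.\ smooth FP converges to a point $x^\circ$ with $\|x^\circ\|\le\exp(-\sqrt{N\log N})$.
\end{proposition}
\begin{proof}
Let $r:=4\sqrt{N/T}$, so that $r^2=O(\sqrt{N\log N})$. Choose $C_1$ so that the number $\eta$ in Lemma \ref{lem:flat} is at most $\exp(-\sqrt{N\log N})$. For $n\ge T$,
\begin{equation}\label{eq:decomp}
nx(n)=Tx(T)+\sum_{m=T}^{n-1}\BR(x(m))+R(n),\qquad R(n):=\sum_{m=T}^{n-1}\big(a(m+1)-\BR(x(m))\big).
\end{equation}
Given the game and the past, each increment of $R$ has independent centered coordinates, each lying in an interval of length $2$. Hoeffding's lemma gives $\E e^{v\cdot R(n)}\le e^{n\|v\|^2/2}$ for all $v\in\R^N$. Averaging over a centered Gaussian $v$ with covariance $I/(2n)$ yields
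\[
\E\exp\big(\|R(n)\|^2/(4n)\big)\le2^{N/2}.
\]
By Markov's inequality and the Borel--Cantelli lemma, $R(n)/n\to0$ almost surely. Moreover,
\[
\P\Big(\sup_{n\ge T}\frac{\|R(n)\|}n>2\sqrt{N/T}\Big)\le2^{N/2}\sum_{n\ge T}e^{-nN/T}=o(1).
\]

So w.h.p.\ this supremum is at most $2\sqrt{N/T}$ and the conclusions of Lemma \ref{lem:flat} and Proposition \ref{prop:early} hold. On this event $\|x(T)\|\le r$. If $\|x(m)\|\le r$ for $T\le m<n$, then \eqref{eq:decomp} gives
\[
\|x(n)\|\le(\sqrt2+2)\sqrt{N/T}+\eta\le r .
\]
By induction, $\|x(n)\|\le r$ for all $n\ge T$.

Let $x^\circ$ be the Nash distribution in Lemma \ref{lem:flat}, and let $\ell:=\limsup_n\|x(n)-x^\circ\|$. For $m\ge T$ we have $\|\BR(x(m))-x^\circ\|\le\eta\|x(m)-x^\circ\|$. Dividing \eqref{eq:decomp} by $n$ therefore gives $\ell\le\eta\ell$, so $\ell=0$.
\end{proof}

\section{Main Results}\label{sec:main}
In both theorems, the potential of the $N\times2$ game has independent standard Gaussian values. The sequence $\lambda=\lambda_N>0$ and the initial pure profile do not depend on the game, and $N\to\infty$.

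\begin{theorem}\label{thm:pure}
Fix $\varepsilon\in(0,1)$. If $2^N\lambda/\sqrt{\log N}\to t\in[0,\infty]$, then
\[
\P\big(\text{the game is $(\lambda,\varepsilon)$-pure}\big)\to e^{-t/2}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:KR} and Theorem \ref{thm:known}, outside a null set of games, a game is $(\lambda,\varepsilon)$-pure if and only if each of its stable Nash distributions is within $\varepsilon$ of a pure NE. Along the indices $N$ with $\lambda\le2^{-N/3}$, apply Proposition \ref{prop:ties}. If there are infinitely many other indices, then $t=\infty$. Along those indices, Lemma \ref{lem:flat} with $r=1$ gives w.h.p.\ a stable Nash distribution of norm $o(1)$.
\end{proof}

\begin{theorem}\label{thm:half}
There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] If $\lambda\le\frac1{16}\sqrt N2^{-N/2}$, then w.h.p.\ the game is such that smooth FP converges almost surely to a point $x$ with $|x_i|>1-2^{-N/4}$ for all but at most one player.
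\item[(ii)] If $\lambda\ge C\sqrt N2^{-N/2}$, then w.h.p.\ the game is such that smooth FP converges with positive probability to a point $x$ with $\|x\|\le1/2$. At this point every player gives each action probability at least $1/4$.
\item[(iii)] If $\lambda\ge2^{-N/2}\exp(C\sqrt{N\log N})$, then w.h.p.\ over the game and the play, smooth FP converges to a point $x$ with $\|x\|\le\exp(-\sqrt{N\log N})$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $C=\max\{2eC_0,C_1\}$. Part (i) follows from Proposition \ref{prop:count}(b), Lemma \ref{lem:KR} and Theorem \ref{thm:known}(a). Part (ii) follows from Lemma \ref{lem:flat} with $r=1$ and Theorem \ref{thm:known}(b). Part (iii) is Proposition \ref{prop:late}.
\end{proof}

\begin{remark}
Take $\lambda=2^{-sN}$ with $s\ge0$ fixed. By Theorem \ref{thm:half}, the number of undecided players in the limit is w.h.p.\ equal to $N$ if $s<1/2$, and at most one if $s>1/2$. The exceptional player in part (i) cannot be dropped when $1/2<s<1$. Indeed, by Steps 1 and 2 in the proof of Proposition \ref{prop:ties}, w.h.p.\ there is then a stable Nash distribution with an undecided player.
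\end{remark}

\begin{remark}\label{rem:many}
If $\lambda\le N^{-4}$, then w.h.p.\ at least $(1-o(1))2^N/N$ pure NE have a stable Nash distribution within distance $N^{-6}$ in the maximum norm. To see this, consider the profiles $a$ with $a_i\partial_iU(a)\ge N^{-3}$ for all $i$. Each profile has this property with probability $1/(N+1)-O(N^{-2})$, and each such event is independent of all but $O(N^2)$ of the others. By Chebyshev's inequality, w.h.p.\ there are $(1+o(1))2^N/N$ such profiles. Suppose that $\max|u|\le N$, and let $a$ be one of them. On the box $\{x\in\Delta:\|x-a\|_\infty\le N^{-6}\}$ we have $1-a_i\BR_i(x)\le2\exp(-N^{-3}/\lambda)\le N^{-6}$. So the box contains a Nash distribution $x$, and it is stable because $\|A(x)\|\le4N^2\exp(-N^{-3}/\lambda)<\lambda$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
For Gaussian $N\times2$ potential games, almost sure selection of a pure NE by smooth FP has its threshold at $\lambda$ of order $2^{-N}\sqrt{\log N}$. Exempting one player raises the threshold to order $\sqrt N2^{-N/2}$. Neither exempting more players nor asking only for success in most runs raises it beyond $2^{-N/2+o(N)}$.

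Two questions about typical runs are not settled here. We have not determined their limit when $\lambda$ lies between the ranges of parts (i) and (iii) of Theorem \ref{thm:half}, a window of ratio $\exp(O(\sqrt{N\log N}))$. For $\lambda=2^{-sN}$ with $1/2<s<1$, we have shown that in most games one player keeps mixing with positive probability. We expect this probability to tend to zero, but have not proved it. Finally, our arguments use independent Gaussian payoffs, and structured potentials, such as those with only local interactions, may tolerate much more smoothing.

\begin{thebibliography}{99}

\bibitem{MS} D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol.~14, 1996.

\bibitem{FK} D.~Fudenberg and D.~M. Kreps, ``Learning mixed equilibria,'' \emph{Games Econ. Behav.}, vol.~5, 1993.

\bibitem{FL} D.~Fudenberg and D.~K. Levine, ``Consistency and cautious fictitious play,'' \emph{J. Econ. Dyn. Control}, vol.~19, 1995.

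\bibitem{HS} J.~Hofbauer and W.~H. Sandholm, ``On the global convergence of stochastic fictitious play,'' \emph{Econometrica}, vol.~70, 2002.

\bibitem{SP} B.~Swenson and H.~V. Poor, ``Smooth fictitious play in $N\times2$ potential games,'' arXiv:1912.00251, 2019.

\bibitem{SMK} B.~Swenson, R.~Murray, and S.~Kar, ``Regular potential games,'' arXiv:1707.06466, 2017.

\bibitem{Ben14} M.~Bena\"im, ``On gradient like properties of population games, learning models and self reinforced processes,'' arXiv:1409.4091, 2014.

\bibitem{CC} L.~Cianfanelli and G.~Como, ``On the stability of the logit dynamics in population games,'' arXiv:2307.03507, 2023.

\bibitem{Wang} T.~Wang, ``Sharp spectral thresholds for logit fixed points,'' arXiv:2605.15651, 2026.

\bibitem{GF} T.~Galla and J.~D. Farmer, ``Complex dynamics in learning complicated games,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~110, 2013.

\bibitem{SFG} J.~B.~T. Sanders, J.~D. Farmer, and T.~Galla, ``The prevalence of chaotic dynamics in games with many players,'' \emph{Sci. Rep.}, vol.~8, 2018.

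\bibitem{Chan} D.~Chan, B.~de Keijzer, T.~Galla, S.~Leonardos, and C.~Ventre, ``Asymptotic extinction in large coordination games,'' in \emph{Proc. AAAI}, 2025, arXiv:2412.15461.

\bibitem{DG} S.~Durand and B.~Gaujal, ``Complexity and optimality of the best response algorithm in random potential games,'' in \emph{Proc. Symp. Algorithmic Game Theory}, 2016.

\bibitem{ACSZ} B.~Amiet, A.~Collevecchio, M.~Scarsini, and Z.~Zhong, ``Pure Nash equilibria and best-response dynamics in random games,'' \emph{Math. Oper. Res.}, vol.~46, 2021.

\bibitem{AMP} G.~Ashkenazi-Golan, D.~Mergoni Cecchelli, and E.~Plumb, ``Simultaneous best-response dynamics in random potential games,'' arXiv:2505.10378, 2025.

\bibitem{PPSC} I.~Panageas, N.~Patris, S.~Skoulakis, and V.~Cevher, ``Exponential lower bounds for fictitious play in potential games,'' arXiv:2310.02387, 2023.

\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm, ``(Doubly) exponential lower bounds for follow the regularized leader in potential games,'' arXiv:2601.23248, 2026.

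\bibitem{BH} M.~Bena\"im and M.~W. Hirsch, ``Mixed equilibria and dynamical systems arising from fictitious play in perturbed games,'' \emph{Games Econ. Behav.}, vol.~29, 1999.

\bibitem{Ben99} M.~Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math., vol.~1709. Springer, 1999.

\bibitem{Der} B.~Derrida, ``Random-energy model: An exactly solvable model of disordered systems,'' \emph{Phys. Rev. B}, vol.~24, 1981.

\bibitem{TS} R.~Tomioka and T.~Suzuki, ``Spectral norm of random tensors,'' arXiv:1407.1870, 2014.

\bibitem{McL} A.~McLennan, ``The expected number of Nash equilibria of a normal form game,'' \emph{Econometrica}, vol.~73, 2005.

\bibitem{ABC} A.~Auffinger, G.~Ben Arous, and J.~\v{C}ern\'y, ``Random matrices and complexity of spin glasses,'' \emph{Comm. Pure Appl. Math.}, vol.~66, 2013.

\bibitem{AGG} R.~Arratia, L.~Goldstein, and L.~Gordon, ``Two moments suffice for Poisson approximations: The Chen--Stein method,'' \emph{Ann. Probab.}, vol.~17, 1989.

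\end{thebibliography}

\end{document}
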